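# A Short Proof of the Oracle Error Bound for Compressive Distilled Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haupt, Baraniuk, Castro, and Nowak showed that an adaptive procedure, *compressive distilled sensing*, can remove the logarithmic factor from the error bound of noisy compressive sensing. Their analysis counts the signal components discarded by mistake and treats three ranges of signal-to-noise ratio (SNR) separately. This paper gives a short proof that bounds the energy of those components instead. A discarded component is at most a constant times the noise that eliminated it, and the effective noise power decays geometrically from step to step. The SNR plays no role in this argument. The original theorem follows in full, and the oracle error bound is seen to hold at every SNR.**

## I. Introduction

Suppose that $x\in\mathbb{R}^n$ has support $\mathcal S$ of size $s\ll n$ and is measured through

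$$y=Ax+w, \tag{1}$$

where $w$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries and the sensing energy $\mathbb E\|A\|_F^2$ is at most $n$. The *Dantzig selector* of Candès and Tao [1] is any solution of

$$\min_{z}\|z\|_1\quad\text{subject to}\quad\|A^T(y-Az)\|_\infty\le\lambda. \tag{2}$$

With on the order of $s\log n$ non-adaptive Gaussian measurements, it attains squared error $O(s\sigma^2\log n)$. An oracle that knows $\mathcal S$ attains $O(s\sigma^2)$.

Haupt, Baraniuk, Castro, and Nowak [2] introduced compressive distilled sensing (CDS) to close this gap. For very sparse positive signals of bounded dynamic range, their theorem gives error $O(s\sigma^2)$ in two ranges of SNR and $O(s\sigma^2\log\log\log n)$ in a third. Later procedures [3], [4] use other measurement designs and address support recovery. We know of no proof of the CDS theorem other than the one sketched in [2].

That proof estimates the probability of discarding a signal component, optimizes a parameter in the estimate, and derives two bounds on the number of survivors. It then iterates one bound or the other, according to the SNR. Our argument replaces all of this with one inequality: *a step that spends energy $\tau$ per coordinate discards signal energy at most $64s\sigma^2/\tau$, with high probability.* Since $\tau$ grows geometrically, the losses sum to $O(s\sigma^2)$.

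Several ingredients come from earlier work. The fair-coin behavior of the null coordinates, and the device of conditioning on one column of $A$, are from [2]. Geometric growth of precision was used to control the fraction of lost components in uncompressed distilled sensing [5]. We also prove the required bound for (2), which [2] imports from [1]. That part combines the usual cone argument [1] with Wojtaszczyk's quotient property [6] (see also [7]) and with Maurey's empirical method as used by Oliveira [8]. The only results taken without proof are standard tail and covering bounds and the restricted isometry property of Gaussian matrices.

Sec. II recalls the procedure, Sec. III states the guarantees, and Sec. IV comments on the argument. Complete proofs are in the Appendix.

## II. Compressive Distilled Sensing

CDS maintains a set of candidate indices. Each step spreads its share of the sensing energy evenly over the candidates, takes Gaussian measurements, and keeps the candidates whose columns have positive inner product with the data. Algorithm 1 gives the details.

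---

**Algorithm 1:** CDS, from [2].

**Input:** energies $R^{(j)}$ and measurement counts $m^{(j)}$, $j=1,\dots,k$.

**Initialize:** $\mathcal I^{(1)}=\{1,\dots,n\}$.

**For** $j=1,\dots,k$, with fresh randomness at each step:

1. Set $\tau^{(j)}=R^{(j)}/|\mathcal I^{(j)}|$.
2. Draw an $m^{(j)}\times n$ matrix $A^{(j)}$ with i.i.d. $\mathcal N(0,\tau^{(j)}/m^{(j)})$ entries in the columns $\mathcal I^{(j)}$ and zeros elsewhere.
3. Observe $y^{(j)}=A^{(j)}x+w^{(j)}$ as in (1).
4. Set $\mathcal I^{(j+1)}=\{i\in\mathcal I^{(j)}:((A^{(j)})^Ty^{(j)})_i>0\}$.

**Output:** $A^{(k)}$ and $y^{(k)}$.

---

The estimate $\widehat x_{\rm CDS}$ is any solution of (2) with $A=A^{(k)}$ and $y=y^{(k)}$. If the candidate set becomes empty, the remaining matrices are taken to be zero.

## III. Main Results

We use the parameters of [2]. Fix $\alpha\in(0,1/3)$, and put

$$b=\frac{1-\alpha}{1-2\alpha}\in(1,2),\qquad k=1+\lceil\log_b\log n\rceil .$$

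The energies and measurement counts are

$$
\begin{aligned}
R^{(j)}&=\alpha n\,b^{1-j}, & m^{(j)}&=\lceil\rho_0s\log n/(k-1)\rceil\qquad(j<k),\\
R^{(k)}&=\alpha n, & m^{(k)}&=\lceil\rho_1s\log n\rceil .
\end{aligned}
$$

Here $\rho_1$ is a sufficiently large absolute constant, and $\rho_0\ge 96D^2/\log b$ is a constant, where $D$ is the dynamic range. The proof in [2] uses $\rho_0=96D^2/\log b$. In total, the procedure takes $O(s\log n)$ measurements and spends energy at most $n$.

**Theorem 1.** *Fix $\beta\in(0,1)$, $D>1$, and $K>0$. Let $x$ have $s=n^{\beta/\log\log n}$ nonzero entries, all in $[\sigma\mu,D\sigma\mu]$ for some $\mu>0$. Compute $\widehat x_{\rm CDS}$ with any threshold $0\le\lambda\le K\sigma\tau^{(k)}$. Then*

*(a) $\|\widehat x_{\rm CDS}-x\|_2^2=O(s\sigma^2)$ with probability $1-O(n^{-2/\log\log n})$;*

*(b) $\|\widehat x_{\rm CDS}-x\|_2^2=O(s\sigma^2(1+\mu^2))$ with probability $1-O(n^{-1/2})$.*

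*The implied constants depend only on $\alpha,\beta,D,K,\rho_0,\rho_1$.*

**Remark 1.** The theorem in [2] prescribes $\lambda=\Theta(\sigma)$ for the data $(A^{(k)},y^{(k)})$. Its proof applies this threshold after normalizing the matrix, which amounts to $\lambda=\Theta(\sigma\tau^{(k)})$. Since $\tau^{(k)}\ge\alpha$ always, Theorem 1 covers both conventions.

The three assertions of [2] are special cases.

**Corollary 1** ([2, Theorem 1])**.** *In the setting of Theorem 1, fix any $c_0,c_1>0$, and let $\mu_0=c_0\sqrt{\log n/\log\log n}$ and $\mu_1=c_1\sqrt{\log\log\log n}$. The squared error of $\widehat x_{\rm CDS}$ is*

1. *$O(s\sigma^2)$ with probability $1-O(n^{-2/\log\log n})$, if $\mu\ge\mu_0$;*
2. *$O(s\sigma^2)$ with probability $1-O(e^{-2\mu^2/c_0^2})$, if $\mu_1\le\mu<\mu_0$;*
3. *$O(s\sigma^2\log\log\log n)$ with probability $1-O(n^{-1/2})$, if $\mu<\mu_1$.*

Indeed, the first two follow from (a), because $n^{-2/\log\log n}=e^{-2\mu_0^2/c_0^2}$. The third follows from (b).

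## IV. Extensions and Conclusions

The proof separates two disturbances that act on a signal component. Interference from the other components scales with the signal, so only the dynamic range is needed to control it. Measurement noise can eliminate only components that are no larger than the noise, and losing these costs little in squared error. Neither statement involves the SNR, which is why Theorem 1(a) holds for arbitrarily weak signals.

The dynamic range itself enters only through the inequality $\|x\|_2^2\le sD^2\min_{i\in\mathcal S}x_i^2$. Theorem 1(a) therefore extends, with the same proof, to all nonnegative signals of the stated sparsity that satisfy this inequality.

## V. Appendix

Throughout, $n$ is sufficiently large and $L=\log n/\log\log n$. Note that $s=e^{\beta L}\to\infty$, while $s$, $m^{(k)}$, and $2^k$ are all $n^{o(1)}$. We use the following standard facts.

* *Tail bounds.* For $t\ge0$, $\Pr(\mathcal N(0,1)>t)\le e^{-t^2/2}$. Each of $\Pr(\chi_d^2<d/2)$ and $\Pr(\chi_d^2>2d)$ is at most $e^{-d/16}$ [9, Lemma 1].
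* *Restricted isometry* [10, Theorem 5.2]. There are absolute constants $C_*,c_*>0$ with the following property. If $B$ is $m\times N$ with i.i.d. $\mathcal N(0,1/m)$ entries, $d\le N/2$, and $m\ge C_*d\log N$, then with probability at least $1-2e^{-c_*m}$,

$$\tfrac12\|z\|_2^2\le\|Bz\|_2^2\le2\|z\|_2^2\quad\text{for all $d$-sparse }z. \tag{3}$$

We take $\rho_1\ge64C_*$.

### A. Lemmata

The first two lemmata contain the whole analysis of the refinement steps. The third concerns only the Dantzig selector.

**Lemma 1.** *With probability $1-O(n^{-1/2})$, we have $n2^{-j}\le|\mathcal I^{(j)}|\le n2^{2-j}$ for all $j\le k$.*

*Proof:* Condition on the steps before step $j$. The vector $y^{(j)}$ is almost surely nonzero and is independent of the columns of $A^{(j)}$ outside $\mathcal S$. By symmetry of these columns, the indices of $\mathcal I^{(j)}\setminus\mathcal S$ are kept independently with probability $1/2$. Hence, unconditionally,

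$$|\mathcal I^{(j)}\setminus\mathcal S|\sim{\rm Binomial}(n-s,2^{1-j}).$$

By Chebyshev's inequality, these $k$ counts are all within $n^{4/5}$ of their means, except with probability at most $kn^{-3/5}$. In that case $|\mathcal I^{(j)}|$ differs from $n2^{1-j}$ by at most $n^{4/5}+s\le n2^{-k}$. ∎

**Lemma 2.** *Let $x$ have at most $s$ nonzero entries, all positive and within a factor $D$ of one another. Let $A$ have $m$ rows, i.i.d. $\mathcal N(0,\tau/m)$ entries, and columns $a_i$. Let $w\sim\mathcal N(0,\sigma^2I_m)$ be independent of $A$. Then*

$$\sum_{i:\ \langle a_i,Ax+w\rangle\le0}x_i^2\ \le\ \frac{64s\sigma^2}{\tau},$$

*except with probability at most $3se^{-m/(16sD^2)}+e^{-s/16}$.*

*Proof:* Let $T$ be the support of $x$, and fix $i\in T$. Given $a_i$, the variable $\langle a_i,Ax\rangle$ is Gaussian with mean $x_i\|a_i\|_2^2$ and variance at most $\|a_i\|_2^2(\tau/m)sD^2x_i^2$. Except with probability $e^{-m/16}$, we have $\|a_i\|_2^2\ge\tau/2$. For such $a_i$, the variable falls below half its mean with probability at most $e^{-m/(16sD^2)}$. Thus, except with probability $2se^{-m/(16sD^2)}$,

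$$\langle a_i,Ax\rangle\ge\tau x_i/4\quad\text{for all }i\in T. \tag{4}$$

Given $w$, the variables $\langle a_i,w\rangle$ are i.i.d. $\mathcal N(0,\tau\|w\|_2^2/m)$. Two chi-squared bounds show that, except with probability $e^{-s/16}+e^{-m/16}$,

$$\sum_{i\in T}\langle a_i,w\rangle^2\le2s\,\frac{\tau\|w\|_2^2}{m}\le4s\tau\sigma^2. \tag{5}$$

If $i\in T$ and $\langle a_i,Ax+w\rangle\le0$, then (4) forces $x_i\le4|\langle a_i,w\rangle|/\tau$. Square, sum, and apply (5). ∎

**Lemma 3.** *Let $B$ be $m\times N$ with i.i.d. $\mathcal N(0,1/m)$ entries, where $m=m^{(k)}$ and $n^{3/4}\le N\le n$. With probability $1-O(n^{-1/2})$, the following holds for all $s$-sparse $\widetilde x\in\mathbb R^N$, all $\widetilde w\in\mathbb R^m$, and all $\eta\ge0$. The program (2) with matrix $B$, data $B\widetilde x+\widetilde w$, and threshold $\eta$ is feasible, and each solution $\widehat x$ satisfies*

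$$\|\widehat x-\widetilde x\|_2=O(\|\widetilde w\|_2+\eta\sqrt s).$$

*Proof:* Put $\kappa=\sqrt{m/\log n}=O(\sqrt s)$. We first show that, with the stated probability,

$$\|v\|_2\le\kappa\|B^Tv\|_\infty\quad\text{for all }v\in\mathbb R^m, \tag{6}$$

$$\|h\|_2\le2\|Bh\|_2+\frac{\|h\|_1}{4\sqrt s}\quad\text{for all }h\in\mathbb R^N. \tag{7}$$

For (6), let $G=\sqrt m\,B$. For a fixed unit vector $v$, the entries of $G^Tv$ are independent standard Gaussians, each exceeding $1+\sqrt{\log n}$ with probability $n^{-1/2-o(1)}\ge n^{-2/3}$. The probability that none does is at most $\exp(-n^{1/12})$. Take a union bound over a $(1/n)$-net of the unit sphere with at most $(3n)^m=\exp(n^{o(1)})$ points. By Markov's inequality, $\|G\|_F\le n$ except with probability $m/n$. Moving from the net to an arbitrary unit vector then changes $\|G^Tv\|_\infty$ by at most $1$, which gives (6).

For (7), assume (3) with $d=64s$, and let $h\ne0$. Let $z$ be the average of $d$ independent vectors, each equal to $\|h\|_1\,{\rm sign}(h_i)\,\mathbf e_i$ with probability $|h_i|/\|h\|_1$, where the $\mathbf e_i$ are the coordinate vectors. Then $z$ is $d$-sparse with mean $h$. Applying (3) to $z$ and to the $\mathbf e_i$ yields

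$$\|h\|_2^2\le\mathbb E\|z\|_2^2\le2\,\mathbb E\|Bz\|_2^2\le2\|Bh\|_2^2+\frac{4\|h\|_1^2}{d},$$

which gives (7).

Now (6) says that the compact convex set $\{Bu:\|u\|_1\le\kappa\}$ has support function at least $\|v\|_2$, so it contains the Euclidean unit ball. Hence $\widetilde w=Bu$ for some $u$ with $\|u\|_1\le\kappa\|\widetilde w\|_2$, and $\widetilde x+u$ is feasible. Write $h=\widehat x-\widetilde x$. By optimality of $\widehat x$ and sparsity of $\widetilde x$,

$$\|\widetilde x\|_1+\|u\|_1\ge\|\widetilde x+h\|_1\ge\|\widetilde x\|_1+\|h\|_1-2\sqrt s\,\|h\|_2 .$$

Thus $\|h\|_1\le2\sqrt s\|h\|_2+\kappa\|\widetilde w\|_2$. Applying (6) to the residual $\widetilde w-Bh$ gives $\|Bh\|_2\le\|\widetilde w\|_2+\kappa\eta$. Substituting both bounds into (7), we obtain

$$\tfrac12\|h\|_2\le\Big(2+\frac{\kappa}{4\sqrt s}\Big)\|\widetilde w\|_2+2\kappa\eta .\qquad∎$$

### B. Proof of Theorem 1

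Let $\widetilde x$ agree with $x$ on $\mathcal I^{(k)}$ and vanish elsewhere. The columns of $A^{(k)}$ outside $\mathcal I^{(k)}$ are zero, so $\widehat x_{\rm CDS}$ also vanishes there. Therefore

$$\|\widehat x_{\rm CDS}-x\|_2^2=\|\widehat x_{\rm CDS}-\widetilde x\|_2^2+\|x-\widetilde x\|_2^2. \tag{8}$$

Let $\mathcal E$ be the event of Lemma 1, which is determined by the first $k-1$ steps. On $\mathcal E$ we have $|\mathcal I^{(k)}|\ge n^{3/4}$ and

$$\tau^{(j)}\ge\frac\alpha2\Big(\frac2b\Big)^{j-1}\quad(j<k),\qquad\tau^{(k)}\ge\frac\alpha2\,2^{k-1}\ge\frac\alpha2\log n. \tag{9}$$

To bound the first term of (8), condition on an outcome of the first $k-1$ steps in $\mathcal E$. Apply Lemma 3 on the coordinates $\mathcal I^{(k)}$, with

$$B=\frac{A^{(k)}}{\sqrt{\tau^{(k)}}},\qquad\widetilde w=\frac{w^{(k)}}{\sqrt{\tau^{(k)}}},\qquad\eta=\frac{\lambda}{\tau^{(k)}}\le K\sigma .$$

Except with probability $e^{-m^{(k)}/16}$, we have $\|\widetilde w\|_2^2\le2m^{(k)}\sigma^2/\tau^{(k)}$, which is $O(s\sigma^2)$ by (9). So the first term of (8) is $O(s\sigma^2)$ with overall probability $1-O(n^{-1/2})$. The second term never exceeds $\|x\|_2^2\le sD^2\sigma^2\mu^2$. This proves (b).

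For (a), apply Lemma 2 at each step $j<k$, conditionally on the earlier steps, to the restriction of $x$ to $\mathcal I^{(j)}$. Since $k-1\le2\log\log n/\log b$, the choice of $\rho_0$ gives $m^{(j)}/(16sD^2)\ge3L$. The failure probabilities therefore sum to at most

$$k\big(3e^{(\beta-3)L}+e^{-s/16}\big)=O(e^{-2L})=O(n^{-2/\log\log n}).$$

If none of these failures occurs and $\mathcal E$ holds, then (9) and $b<2$ give

$$\|x-\widetilde x\|_2^2\le\sum_{j<k}\frac{64s\sigma^2}{\tau^{(j)}}\le\frac{128s\sigma^2}{\alpha}\sum_{j\ge1}\Big(\frac b2\Big)^{j-1}=\frac{256\,s\sigma^2}{\alpha(2-b)}.$$

Together with the bound on the first term of (8), this proves (a). ∎
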